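# Universality and inaccessibility of total ill-posedness in linear semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear optimization problem is totally ill-posed if it lies on the boundary of both the set of consistent problems and the set of solvable problems, with respect to uniform perturbations of the coefficients. We show that, with infinitely many constraints, unbounded coefficients and $m+2$ variables, the set of totally ill-posed problems can locally reproduce any regular closed subset of an open $m$-dimensional ball, up to a smooth change of coordinates and a convex factor. No other subset of the ball occurs in this way. In particular, with three or more variables, a totally ill-posed problem need not be the limit of a continuous path of solvable problems. We prove that such a path does exist with at most two variables, when either side of the constraint system is bounded, and under the sufficient conditions of Cánovas, López, Parra and Toledo. Hence, with infinitely many constraints and at least three variables, no weakening of their conditions which still provides such a path can be necessary.

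**Key words.** Semi-infinite programming, ill-posedness, solvability, universality, curve selection.

**Mathematics Subject Classification (2020):** 90C34, 90C31, 90C05, 52A20.

## 1 Introduction

We study problems in $\mathbb{R}^n$ of the form

$$\pi:\quad \text{Inf } c'x\quad \text{s.t. } a_t'x\ge b_t,\ t\in T, \tag{1}$$

where $T$ is a fixed non-empty set, and we write $z_t:=(a_t,b_t)\in\mathbb{R}^{n+1}$. The space $\Pi$ of all these problems carries the extended distance

$$\delta(\pi_1,\pi):=\max\Big\{\|c^1-c\|,\ \sup_{t\in T}\|z_t^1-z_t\|\Big\}.$$

We use Euclidean norms; other norms give the same topology. The feasible set of $\pi$ is $F$, and the objects associated with $\pi_1$ carry the index 1. The sets of *consistent* problems, *bounded* problems (finite optimal value) and *solvable* problems (optimal value attained) are $\Pi_c\supset\Pi_b\supset\Pi_s$.

Cánovas, López, Parra and Toledo [5] call a problem *totally ill-posed* when it belongs to

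$$\Pi_{tot}:=bd(\Pi_c)\cap bd(\Pi_s).$$

The same authors describe the two boundaries in [2] and [3], and study the distance to the second one in [4]. For related partitions of the space of problems with continuous coefficients on a compact index set, see [1].

According to [5, Thm. 1], a problem in $bd(\Pi_c)$ is totally ill-posed exactly when either $0_n$ is a boundary point of

$$Z^+:=conv(\{a_t,\ t\in T;\ c\})$$

or the problem lies in $cl(bd(\Pi_c)\cap\Pi_c)$. The main results of [5], Theorems 2 and 3 there, state that each of the following conditions places a problem of $bd(\Pi_c)$ in this last set:

**(S1)** $0_{n+1}\in bd(conv\{z_t\mid \|z_t\|\le\mu\})$ for some $\mu\ge0$.

**(S2)** There are $\mu>0$ and $\bar u\in\mathbb{R}^n$ such that $a_t'\bar u\ge\max\{0,b_t-\mu\}$ for all $t$, and $0_{n+1}\in bd(conv\{z_t\mid |b_t|\le\mu\})$.

Both proofs exhibit an explicit one-parameter family of perturbations. Examples in [5] show that neither condition is necessary. One may then ask whether better families would reach every totally ill-posed problem.

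**Definition 1** A problem $\pi$ is *accessible* if there is a continuous map $\tau\mapsto\pi(\tau)$ from $[1,+\infty[$ into $\Pi_s$ such that $\pi(\tau)\to\pi$ as $\tau\to+\infty$.

For finite $T$ the set $\Pi_s$ is semialgebraic, and every point of its closure is accessible by the curve selection lemma (see [8, §3]). Our purpose is to determine how much of this regularity survives when $T$ is infinite.

In §3 we prove that, for $n=m+2$, every open subset $U$ of an open $m$-dimensional ball is a local model of $bd(\Pi_c)\cap\Pi_c$, while the closure of $U$ is a model of $\Pi_{tot}$ (Theorem 1). Conversely, $\Pi_{tot}$ is always the closure of its interior relative to $bd(\Pi_c)$ (Theorem 2). Together, these results identify the subsets of the ball which are models of $\Pi_{tot}$.

In §4 we prove that a totally ill-posed problem is accessible if it satisfies (S1) or (S2), if $\{a_t\}$ or $\{b_t\}$ is bounded, or if $n\le2$ (Theorem 3). The bound on $n$ is optimal. As shown in §5, the problem

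$$\begin{array}{ll}\text{Inf} & -x_1-2x_2\\ \text{s.t.} & -x_3\ge0,\\ & x_1+2^kx_2+4^kx_3\ge(-4)^k,\quad k=0,1,2,\dots,\end{array} \tag{2}$$

is totally ill-posed and is not accessible. So the method of continuous families of solvable perturbations cannot lead to a characterization of $\Pi_{tot}$ for infinite $T$ and $n\ge3$. This does not exclude characterizations of other kinds.

Our constructions use two earlier ideas. The first is that a closed convex function may be discontinuous relative to a curved domain, but not relative to a polyhedral one; see Gale, Klee and Rockafellar [7], the parabolic example in [10, §10], and the converse obtained by Ernst [6]. The second is that an inequality repeated with growing multipliers survives all uniform perturbations of finite size, as already happens in [5, Example 2]. The term universality is borrowed from Mnëv's theorem on configuration spaces [9], which is not used in the proofs. To our knowledge, neither local models nor accessibility have been studied before for $\Pi_{tot}$.

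## 2 Preliminaries

We write $int$, $ri$, $cl$ and $bd$ for interior, relative interior, closure and boundary, $O^+$ for the recession cone, and $[\alpha]_+:=\max\{\alpha,0\}$. Besides $Z^+$, we associate with $\pi$ the convex sets

$$\begin{array}{ll}A:=conv\{a_t,\ t\in T\}, & M:=\mathbb{R}_+A,\\ C:=conv\{z_t,\ t\in T\}, & H:=C+\mathbb{R}_+(0_n,-1),\\ M^o:=\{u\mid a_t'u\ge0,\ t\in T\},\quad & D:=\{x\mid \sup_{t}(b_t-a_t'x)<+\infty\}.\end{array}$$

The problems at finite distance from a given one form an open subset of $\Pi$ which is an affine Banach space. Smoothness refers to this structure. A subset of a topological space is *regular closed* if it is the closure of its interior.

An interior point of a convex hull is interior to the hull of finitely many of the generating points. Consequently, the conditions $w\in int(A)$ and $0_n\in int(Z^+)$ persist under small perturbations of $w$ and $\pi$. We use this without further mention, together with the following standard facts.

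**Proposition 1** *Let $\pi\in\Pi$.*

(i) *If $\delta(\pi_1,\pi)<+\infty$, then $F_1\subset D_1=D$.*

(ii) *If $\pi\in bd(\Pi_c)$, then $0_{n+1}\in bd(H)$, $0_n\in cl(A)$ and $D\ne\emptyset$. Moreover, $\pi\in\Pi_{tot}$ if and only if $\pi\in cl(\Pi_s)$.*

(iii) *If $\pi\in\Pi_c$, $c\in span(A)$ and $\kappa c\in ri(A)$ for some $\kappa\ge0$, then $\pi\in\Pi_s$. In particular, a consistent problem with $0_n\in int(A)$ is solvable.*

(iv) *If $\pi\in\Pi_b$ and $0_n\in int(Z^+)$, then $0_n\in int(A)$.*

**Proof.** (i) The perturbation changes each $b_t-a_t'x$ by at most $\delta(\pi_1,\pi)\|(x,-1)\|$.

(ii) The first assertion comes from [2]; see [5, Prop. 3(iii)]. The second follows by projection, and the third from (i). The last holds because $\pi$ is a limit of inconsistent problems.

(iii) We may restrict $x$ to $E:=span(A)$. Let $d\in E\cap M^o$ satisfy $c'd\le0$. The function $a\mapsto a'd$ is non-negative on $A$ and non-positive at a point of $ri(A)$. So it vanishes on $A$, and $d=0_n$. Hence the sublevel sets of the objective function in $F\cap E$ are compact.

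(iv) Otherwise there is $d\in M^o\setminus\{0_n\}$. Since $0_n\in int(Z^+)$, we have $c'd<0$, and $\pi$ is not bounded. ■

The next fact is also classical, and goes back to Whitney.

**Proposition 2** *Let $U\subset\mathbb{R}^m$ be open and let $\psi:U\to\,]0,+\infty[$ be continuous. There is a $C^\infty$ function $\varphi:\mathbb{R}^m\to[0,1]$, with $\|\nabla^2\varphi\|\le1$ everywhere, which is positive exactly on $U$ and satisfies $\varphi\le\psi$ there.*

**Proof.** Write $U$ as a countable union of open balls whose closures lie in $U$. Let $\varphi_i\ge0$ be smooth and positive exactly on the $i$-th ball. Take $\varphi:=\sum_{i\ge1}\varepsilon_i\varphi_i$, with $\varepsilon_i>0$ so small that $\varepsilon_i\varphi_i\le2^{-i}\psi$ on $U$ and the derivatives of $\varepsilon_i\varphi_i$ of orders $0,\dots,i+1$ have norm at most $2^{-i}$. ■

## 3 Local models of $bd(\Pi_c)\cap\Pi_c$ and $\Pi_{tot}$

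Let $m\ge1$, and let $B$ be the open unit ball of $\mathbb{R}^m$. Fix a $C^\infty$ function $\varphi:\mathbb{R}^m\to[0,1]$ with $\|\nabla^2\varphi\|\le1$, and define

$$\Gamma(\xi,\beta):=\|\xi\|^2+\frac{\varphi(\xi)^2}{\beta},\qquad \xi\in\mathbb{R}^m,\ \beta\ge1.$$

This function is convex, since its second derivative in the direction $(h,k)$ is

$$2\|h\|^2+\frac{2\varphi}{\beta}\,h'(\nabla^2\varphi) h+\frac2\beta\Big(h'\nabla\varphi-\frac{\varphi k}{\beta}\Big)^2\ge0.$$

For $x=(y,r,s)\in\mathbb{R}^m\times\mathbb{R}\times\mathbb{R}$, put

$$\ell(x;\xi,\zeta,\beta):=\xi'y+\zeta r+s+\beta,$$

and consider the closed convex set

$$P:=\{x\mid \ell(x;\xi,\Gamma(\xi,\beta),\beta)\ge0\text{ for all }\xi\in\mathbb{R}^m,\ \beta\ge1\},$$

which contains the origin. The following lemma describes the result of adding one inequality to $P$.

**Lemma 1** *Let $\xi\in\mathbb{R}^m$, $\zeta\in\mathbb{R}$, $\beta>1$, and $Q:=\{x\in P\mid\ell(x;\xi,\zeta,\beta)\le0\}$.*

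(i) *Every $x=(y,r,s)\in P$ satisfies $r\ge0$ and $\|(x,-1)\|\le5r+2s+4$.*

(ii) *$Q\neq\emptyset$ if and only if either $\zeta<\Gamma(\xi,\beta)$, or $\zeta=\Gamma(\xi,\beta)$ and $\varphi(\xi)>0$.*

(iii) *Suppose that $Q\ne\emptyset$. If $\zeta>\|\xi\|^2$, then $Q$ is compact. Otherwise $d_\xi:=(-2\xi,1,\|\xi\|^2)\in O^+(Q)$.*

**Proof.** We denote by $(\tilde\xi,\tilde\beta)$ the parameters of the inequalities defining $P$.

(i) Take $\tilde\beta=1$. Dividing by $\|\tilde\xi\|^2$ and letting $\|\tilde\xi\|\to\infty$ gives $r\ge0$. The choice $\tilde\xi=0_m$ then gives $r+s+1\ge0$, so that $|s|\le s+2r+2$. A unit vector $\tilde\xi$ with $\tilde\xi'y=-\|y\|$ gives $\|y\|\le2r+s+1$. Therefore $\|y\|+r+|s|+1\le5r+2s+4$.

(iii) We have $d_\xi\in O^+(P)$, because

$$-2\tilde\xi'\xi+\Gamma(\tilde\xi,\tilde\beta)+\|\xi\|^2\ge\|\tilde\xi-\xi\|^2\ge0.$$

The linear part of $\ell(\,\cdot\,;\xi,\zeta,\beta)$ takes the value $\zeta-\|\xi\|^2$ at $d_\xi$. This proves the second assertion.

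Now let $\zeta>\|\xi\|^2$ and $(y,r,s)\in O^+(Q)$. Then $r\ge0$ and $\xi'y+\zeta r+s\le0$. Letting $\tilde\beta\to\infty$ in the inequalities defining $O^+(P)$, we also get

$$\tilde\xi'y+\|\tilde\xi\|^2r+s\ge0\quad\text{for all }\tilde\xi.$$

The choice $\tilde\xi=\xi$ yields $r=0$. The last display then forces $y=0_m$ and $s\ge0$, and hence $s=0$. So $Q$ is compact.

(ii) If $x\in Q$, subtracting the inequality defining $Q$ from the inequality of $P$ with parameters $(\xi,\tilde\beta)$ gives

$$\big(\Gamma(\xi,\tilde\beta)-\zeta\big)\,r\ge\beta-\tilde\beta\quad\text{for all }\tilde\beta\ge1. \tag{3}$$

For $\tilde\beta=1$ we obtain $r>0$ and $\zeta<\Gamma(\xi,1)$. For $\tilde\beta=\beta$ we then obtain $\zeta\le\Gamma(\xi,\beta)$. In case of equality, $\Gamma(\xi,\beta)<\Gamma(\xi,1)$, that is, $\varphi(\xi)>0$.

Conversely, suppose first that $\varphi(\xi)>0$ and $\zeta\le\Gamma(\xi,\beta)$. Take

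$$r:=\beta^2/\varphi(\xi)^2,\qquad y:=-r\nabla_\xi\Gamma(\xi,\beta),$$

and choose $s$ so that $\ell(x;\xi,\Gamma(\xi,\beta),\beta)=0$. The convex function $(\tilde\xi,\tilde\beta)\mapsto\ell(x;\tilde\xi,\Gamma(\tilde\xi,\tilde\beta),\tilde\beta)$ vanishes at $(\xi,\beta)$ together with its gradient. So it is non-negative, which means that $x\in P$. Since $\zeta\le\Gamma(\xi,\beta)$, we have $x\in Q$.

In the remaining case, $\varphi(\xi)=0$ and $\zeta<\|\xi\|^2$. Then $Q$ contains every large multiple of $d_\xi$. ■

**Theorem 1** *Let $T$ be infinite, $n=m+2$, and let $\varphi$ be as above. Put $U:=\{\xi\in B\mid\varphi(\xi)>0\}$; by Proposition 2, this can be any open subset of $B$. There are an open set $\mathcal V\subset\Pi$, a non-empty open convex subset $W$ of a Banach space, and a $C^\infty$ diffeomorphism*

$$\mathcal V\to B\times\mathbb{R}\times W,\qquad \pi\mapsto(\xi,\eta,\omega),$$

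*such that, for $\pi\in\mathcal V$:*

(i) *$\pi\in\Pi_c$ if and only if either $\eta>0$, or $\eta=0$ and $\xi\in U$;*

(ii) *$\pi\in\Pi_s\Leftrightarrow\pi\in\Pi_b\Leftrightarrow 0\le\eta<\varphi(\xi)^2$;*

(iii) *$\pi\in bd(\Pi_c)\Leftrightarrow\eta=0$;*

(iv) *$\pi\in bd(\Pi_c)\cap\Pi_c$ if and only if $\eta=0$ and $\xi\in U$;*

(v) *$\pi\in\Pi_{tot}$ if and only if $\eta=0$ and $\xi\in cl(U)$.*

**Proof.** Fix $t_0\in T$. Use $T\setminus\{t_0\}$ to index, with repetitions if needed, all the inequalities

$$5r+2s+4+j\,\ell(x;\tilde\xi,\Gamma(\tilde\xi,\tilde\beta),\tilde\beta)\ge0, \tag{4}$$

where $j\in\mathbb{N}$, $\tilde\xi\in\mathbb{Q}^m$ and $\tilde\beta\in\mathbb{Q}\cap[1,+\infty[$. Let $\bar z_t$, $t\ne t_0$, be their coefficient vectors.

We claim that the solution set of $\{a_t'x\ge b_t,\ t\ne t_0\}$ is exactly $P$ whenever

$$\sup_{t\ne t_0}\|z_t-\bar z_t\|<1. \tag{5}$$

Indeed, such a perturbation changes the left-hand side of (4) by at most $\|(x,-1)\|$. So every point of $P$ is a solution, by Lemma 1(i). If $x\notin P$, then by continuity the factor multiplying $j$ in (4) is negative for some rational $(\tilde\xi,\tilde\beta)$. The corresponding perturbed inequality fails at $x$ for large $j$.

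Let $\mathcal V$ consist of the problems which satisfy (5), $\|c-(0_m,-1,0)\|<1/3$, and

$$z_{t_0}=\lambda(-\xi,-\zeta,-1,\beta)\quad\text{with }\lambda>0,\ \xi\in B,\ \zeta\in\mathbb{R},\ \beta>1.$$

This set is open, and $(\lambda,\xi,\zeta,\beta)$ are real-analytic coordinates for $z_{t_0}$. Define

$$\eta:=\beta\big(\Gamma(\xi,\beta)-\zeta\big),\qquad \omega:=\big(\lambda,\beta,c,(z_t-\bar z_t)_{t\ne t_0}\big).$$

The range $W$ of $\omega$ is a product of two open half-lines and two open balls. The map $\pi\mapsto(\xi,\eta,\omega)$ is a smooth bijection onto $B\times\mathbb{R}\times W$. Its inverse is smooth, since

$$\zeta=\|\xi\|^2+\frac{\varphi(\xi)^2-\eta}{\beta}. \tag{6}$$

By the claim, the feasible set of $\pi\in\mathcal V$ is the set $Q$ of Lemma 1. Thus (i) follows from Lemma 1(ii).

Let $\pi\in\mathcal V$ be consistent. If $\eta<\varphi(\xi)^2$, then $F$ is compact by (6) and Lemma 1(iii), and $\pi$ is solvable. Otherwise $d_\xi\in O^+(F)$. Since $\|d_\xi\|<\sqrt6$, we have $c'd_\xi<-1+\sqrt6/3<0$, and $\pi$ is not bounded. Together with (i), this proves (ii).

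Statements (iii) and (iv) follow from (i), and (v) follows from (ii), (iii) and Proposition 1(ii). ■

In Theorem 1, $bd(\Pi_c)\cap\mathcal V$ is a smooth hypersurface, and the totally ill-posed problems form a regular closed subset of it. The next result shows that the latter property is forced.

**Theorem 2** *If $T$ has more than $n$ elements, then $\Pi_{tot}$ is a regular closed subset of the space $bd(\Pi_c)$.*

**Proof.** Consider the open set

$$G:=\{\pi\in\Pi\mid\kappa c\in int(A)\text{ for some }\kappa\ge0\}.$$

By Proposition 1(iii), $G\cap\Pi_c\subset\Pi_s$, and so $G\cap bd(\Pi_c)\subset\Pi_{tot}$. It suffices to prove that $G\cap bd(\Pi_c)$ is dense in the closed set $\Pi_{tot}$.

We first check that $\Pi_s\subset cl(G\cap\Pi_c)$. Let $\pi\in\Pi_s$ and $x\in F$. Since $c'd\ge0$ for all $d\in M^o$, we have $c\in cl(M)$. We make three successive changes, each as small as we please.

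1. Replace $c$ by a finite non-negative combination $\sum\lambda_ta_t$.
2. Make $n+1$ of the vectors $a_t$ affinely independent. Adjust their $b_t$ so that $a_t'x-b_t$ is unchanged, and recompute $c=\sum\lambda_ta_t$. Now $int(A)\ne\emptyset$ and $c\in M$.
3. Replace $c$ by a positive multiple of a point of $int(A)$. Such multiples are dense in $M$.

The resulting problem belongs to $G\cap\Pi_c$.

Now take $\pi\in\Pi_{tot}$, $\varepsilon>0$, and $\pi_1\in G\cap\Pi_c$ with $\delta(\pi_1,\pi)<\varepsilon$. Let $\kappa\ge0$ satisfy $\kappa c^1\in int(A_1)$. The set $H_1$ has interior points, because $A_1$ does. It also has points of norm less than $\varepsilon$, because $0_{n+1}\in cl(H)$. So there is $w=(\bar a,\bar b)\in int(H_1)$ with $\|w\|<\varepsilon$, and then $\bar a\in int(A_1)$.

For $\theta\in[0,1]$, consider the problem with cost $c^1$ and coefficient vectors $z_t^1-\theta w$. It belongs to $G$, since $(1-\theta)\kappa c^1+\theta\bar a\in int(A_1)$. For $\theta=0$ it is consistent. For $\theta=1$ the origin is interior to its set $H$, so its set $C$ contains a point $(0_n,\rho)$ with $\rho>0$, and it is inconsistent. Hence this segment meets $G\cap bd(\Pi_c)$, at distance less than $2\varepsilon$ from $\pi$. ■

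**Corollary 1** *Let $T$ be infinite and $X\subset B$. The following statements are equivalent:*

(i) *$X$ is regular closed in $B$.*

(ii) *For some $n$, there are a relatively open set $\mathcal O\subset bd(\Pi_c)$, a non-empty open convex subset $W$ of a Banach space, and a homeomorphism of $\mathcal O$ onto $B\times W$ which maps $\mathcal O\cap\Pi_{tot}$ onto $X\times W$.*

*In this case one can take $n=m+2$.*

**Proof.** If (i) holds, apply Theorem 1 with $U=int(X)$. If (ii) holds, then $\mathcal O\cap\Pi_{tot}$ is regular closed in $\mathcal O$ by Theorem 2. So $X\times W$ is regular closed in $B\times W$, which gives (i). ■

We do not claim that $m+2$ is the least possible number of variables for every $m$. For $m=1$, the next section and Example 2 show that it cannot be lowered in Theorem 1.

## 4 Sufficient conditions for accessibility

In this section $T$ is arbitrary. The objects associated with $\pi(\tau)$ are written $a_t(\tau)$, $A(\tau)$, and so on. The first step of the following proof, which tilts the constraints along a vector of $M^o$, is adapted from [5, Thm. 3].

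**Lemma 2** *Let $\pi\in\Pi$ satisfy $int(A)\ne\emptyset$, and let $u$ be a unit vector. Suppose that $\pi(\tau)\in\Pi$, $x(\tau)\in\mathbb{R}^n$ and $\gamma(\tau)\in\ell_\infty(T)$ depend continuously on $\tau\ge1$, that $\pi(\tau)\to\pi$, and that for every $\tau$:*

(a) *$a_t(\tau)'u\ge0$ and $\gamma_t(\tau)\ge b_t(\tau)-a_t(\tau)'x(\tau)$ for all $t\in T$;*

(b) *$cl(conv\{(a_t(\tau),\gamma_t(\tau)),\ t\in T\})$ contains a point $(0_n,-\alpha)$ with $\alpha\ge0$.*

*Then $\pi$ is accessible.*

**Proof.** Put $\rho=\rho(\tau):=\big[\tau(1+\|\gamma(\tau)\|_\infty)(1+\|x(\tau)\|)\big]^{-1}$, and define

$$\tilde a_t:=a_t(\tau)+\rho\gamma_t(\tau)u,\qquad \tilde b_t:=b_t(\tau)+\rho\gamma_t(\tau)\,u'x(\tau),\qquad \tilde x:=x(\tau)+u/\rho.$$

With the cost of $\pi(\tau)$, these coefficients give a problem $\tilde\pi(\tau)$, continuous in $\tau$, at distance at most $1/\tau$ from $\pi(\tau)$. The point $\tilde x$ is feasible for it, since by (a)

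$$\tilde a_t'\tilde x-\tilde b_t=\big(a_t(\tau)'x(\tau)-b_t(\tau)+\gamma_t(\tau)\big)+a_t(\tau)'u/\rho\ge0.$$

By (b), the point $w_0:=-\rho\alpha u$ belongs to $cl(\tilde A(\tau))$. As $\alpha\le\|\gamma(\tau)\|_\infty$, we have $\|w_0\|<1/\tau$. Moreover, $w_0'\tilde x=-\alpha(1+\rho u'x(\tau))\le0$.

For large $\tau$ the set $\tilde A(\tau)$ has interior points, so the convex set

$$K(\tau):=\{w\in int(\tilde A(\tau))\mid \|w\|<1/\tau,\ w'\tilde x<1/\tau\}$$

is non-empty. Each point of $K(\tau)$ also belongs to $K(\tau_1)$ for $\tau_1$ near $\tau$. A partition of unity therefore provides a continuous selection $w(\tau)\in K(\tau)$ for large $\tau$.

Replace the coefficient vectors of $\tilde\pi(\tau)$ by $(\tilde a_t-w(\tau),\ \tilde b_t-1/\tau)$. The point $\tilde x$ remains feasible, and the origin is interior to the new set $A$. By Proposition 1(iii), we obtain a continuous path of solvable problems converging to $\pi$. ■

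**Lemma 3** *Let $\pi\in bd(\Pi_c)$ satisfy $int(A)\ne\emptyset$, and let $u\in M^o$ be a unit vector. Suppose that, for every $\varepsilon>0$,*

$$\text{some }(a,b)\in conv\{z_t\mid a_t'u\le\varepsilon\}\text{ satisfies }\|a\|\le\varepsilon\text{ and }b\le\varepsilon. \tag{7}$$

*Then $\pi$ is accessible.*

**Proof.** For each integer $k\ge1$, let $\lambda(k)$ be the finitely supported weights of a convex combination as in (7) with $\varepsilon=1/(k+1)$. Interpolate linearly between consecutive integers. Then $\lambda(\tau)$ gives a combination as in (7) with $\varepsilon=1/\tau$. Define

$$\hat a_t(\tau):=a_t-\min\{a_t'u,1/\tau\}\,u,\qquad \bar a(\tau):=\sum_t\lambda_t(\tau)\hat a_t(\tau).$$

The vector $\bar a(\tau)$ is the orthogonal projection of $\sum_t\lambda_t(\tau)a_t$ onto $u^\perp$, so $\|\bar a(\tau)\|\le1/\tau$.

Let $\pi(\tau)$ have cost $c$ and coefficients $a_t(\tau):=\hat a_t(\tau)-\bar a(\tau)$ and $b_t(\tau):=b_t-1/\tau$. This path is continuous and converges to $\pi$, and

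$$a_t(\tau)'u\ge0,\qquad\sum_t\lambda_t(\tau)a_t(\tau)=0_n,\qquad\sum_t\lambda_t(\tau)b_t(\tau)\le0.$$

Fix $x\in D$, and put $x(\tau):=x$ and

$$\gamma_t(\tau):=\max\{b_t(\tau)-a_t(\tau)'x,\ -\mu(\tau)\}.$$

Here $\mu$ is continuous and so large that the first term attains the maximum whenever $\lambda_t(\tau)>0$. This is possible because only finitely many indices carry weight while $\tau$ ranges over a bounded interval. Then $\gamma$ is a continuous map into $\ell_\infty(T)$, and $\sum_t\lambda_t(\tau)\gamma_t(\tau)\le0$. Lemma 2 applies. ■

**Theorem 3** *A problem $\pi\in\Pi_{tot}$ is accessible in each of the following cases:*

(i) *$0_n\notin int(Z^+)$, or $\pi$ is consistent;*

(ii) *$\{b_t,\ t\in T\}$ is bounded, or $\pi$ satisfies* (S1) *or* (S2);

(iii) *$bd(A)$ contains no half-line starting at $0_n$, as happens when $\{a_t,\ t\in T\}$ is bounded;*

(iv) *$n\le2$.*

**Proof.** (i) Take $\bar a\in ri(A)$ and write $\varepsilon:=1/\tau$. Since $0_n\in cl(A)$, we have $\theta\bar a\in ri(A)$ for $0<\theta\le1$.

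Suppose that $0_n\notin int(Z^+)$. There is a unit vector $u\in M^o$ with $c'u\ge0$. With $\kappa:=1/(2+2\|\bar a\|)$, put

$$c(\tau):=c+\varepsilon u,\qquad a_t(\tau):=a_t+\varepsilon c(\tau)-\kappa\varepsilon^2\bar a,\qquad b_t(\tau):=b_t.$$

Then $a_t(\tau)'u\ge\varepsilon^2/2$ for all $t$. So a feasible point of $\pi(\tau)$ is obtained by adding a large multiple of $u$ to a point of $D$. Moreover $\varepsilon c(\tau)\in ri(A(\tau))$, and $\pi(\tau)$ is solvable by Proposition 1(iii).

From now on, assume that $0_n\in int(Z^+)$. Then $int(A)\ne\emptyset$, since otherwise $A$ would lie in a hyperplane through the origin, and $Z^+$ on one side of it. If $\pi$ has a feasible point $x$, the vectors $z_t-\varepsilon(\bar a,\bar a'x)$ define the required path, again by Proposition 1(iii). This proves (i).

In the remaining cases we may thus assume that $\pi$ is inconsistent. Take $\pi_k\in\Pi_s$ with $\varepsilon_k:=\delta(\pi_k,\pi)\le1$ and $\varepsilon_k\to0$, and points $x^k\in F_k\subset D$. A cluster point of $\{x^k\}$ would be feasible for $\pi$, so $\|x^k\|\to\infty$. By Proposition 1(iv), after passing to a subsequence,

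$$0_n\in int(A_k)\ \text{ for all }k,\qquad u^k:=x^k/\|x^k\|\to u. \tag{8}$$

Dividing each constraint of $\pi_k$ at $x^k$ by $\|x^k\|$ shows that $u\in M^o$.

(ii) We apply Lemma 2 with this $u$, with $\pi(\tau)=\pi$, and with constant $x$ and $\gamma$.

If $\{b_t\}$ is bounded, take $x:=0_n$ and $\gamma_t:=b_t$. By (8), some convex combination of the $z_t^k$ has the form $(0_n,b)$, and $b\le0$ because $\pi_k$ is consistent. The same combinations of the $z_t$ have a cluster point $(0_n,-\alpha)\in cl(C)$ with $\alpha\ge0$, which is (b).

Under (S1), take $x\in D$ and $\gamma_t:=\max\{b_t-a_t'x,\ -\mu(1+\|x\|)\}$. For $\|z_t\|\le\mu$, the vector $(a_t,\gamma_t)$ is the image of $z_t$ under the linear map $(a,b)\mapsto(a,b-a'x)$. So (b) holds with $\alpha=0$.

Under (S2), take $x:=\bar u$, with $\gamma_t:=b_t$ if $|b_t|\le\mu$ and $\gamma_t:=\mu$ otherwise. Again (a) holds, and (b) holds with $\alpha=0$.

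(iii) There is $K>0$ such that $\|a_t\|\le K(1+a_t'u)$ for all $t$. Otherwise, along some sequence of indices, $\|a_t\|\to\infty$ and $a_t/\|a_t\|\to d$ with $d'u=0$. Then $d\in O^+(cl(A))$, and $\mathbb{R}_+d\subset cl(A)\cap u^\perp\subset bd(A)$, contrary to the hypothesis.

By Lemma 3, it suffices to verify (7). Suppose that it fails for some $\varepsilon>0$. The set $S:=\{t\mid a_t'u\le\varepsilon\}$ is non-empty, since $0_n\in cl(A)$, and the origin is at positive distance from $conv\{z_t,\ t\in S\}+\mathbb{R}_+(0_n,1)$. By separation, there are $v\in\mathbb{R}^n$ and $\alpha\ge0$ such that

$$a_t'v+\alpha b_t\ge1\quad\text{for }t\in S.$$

For $t\notin S$ we have $\|a_t\|\le K_1a_t'u$, where $K_1:=K(1+1/\varepsilon)$. Adding $(K_1\|v\|+1/\varepsilon)u$ to $v$ preserves the last display and ensures that

$$a_t'v\ge1\quad\text{for }t\notin S.$$

For large $k$ and all $t\notin S$,

$$(a_t^k)'u^k\ge(1-K_1\|u^k-u\|)\,\varepsilon-\varepsilon_k\ge0.$$

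Using $(a_t^k)'x^k\ge b_t^k$ on $S$ and $(a_t^k)'x^k\ge0$ outside $S$, we obtain, for large $k$,

$$(a_t^k)'(v+\alpha x^k)\ge1-\varepsilon_k\|(v,\alpha)\|>0\quad\text{for all }t\in T.$$

This contradicts $0_n\in A_k$.

(iv) The case $n=1$ is covered by (iii). Let $n=2$. By Lemma 3, we may assume that (7) fails for some $\varepsilon>0$. Choose orthonormal coordinates with $u=(1,0)$, and write $a_t=(p_t,q_t)$ and $a_t^k=(p_t^k,q_t^k)$. Then $p_t\ge0$ and $p_t^k\ge-\varepsilon_k$ for all $t$, while $x_1^k\to+\infty$ and $x_2^k/x_1^k\to0$. We discard finitely many values of $k$ whenever convenient.

*Step 1: $cl(A)$ has a vertical recession direction.* By (8), the origin is interior to a polygon with vertices among the $a_t^k$. Consider the point where the negative horizontal half-axis leaves this polygon. It provides indices $i=i_k$, $j=j_k$ and $\lambda\in\,]0,1]$ such that

$$p_i^k<0,\qquad\lambda a_i^k+(1-\lambda)a_j^k=(-\rho,0),\qquad0<\rho\le\varepsilon_k.$$

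We take $j=i$ if $\lambda=1$. Note that $p_i\le\varepsilon_k$, that $|p_i^k|\le\varepsilon_k$, and that

$$\lambda b_i^k+(1-\lambda)b_j^k\le-\rho x_1^k<0.$$

Thus $(a,b):=\lambda z_i+(1-\lambda)z_j$ satisfies $\|a\|\le2\varepsilon_k$ and $b\le\varepsilon_k$. Since (7) fails, $p_j>\varepsilon$. Hence $\lambda<1$ and $p_j^k\ge\varepsilon/2$.

Passing to a subsequence, and reversing the second axis if necessary, assume that $\alpha_k:=-q_i^k\ge0$ for all $k$. With $\nu:=(1-\lambda)/\lambda>0$, we have

$$\nu p_j^k<|p_i^k|,\qquad\nu q_j^k=\alpha_k. \tag{9}$$

The $i$-th constraint of $\pi_k$ at $x^k$ reads

$$b_i^k+|p_i^k|\,x_1^k\le-\alpha_kx_2^k. \tag{10}$$

The failure of (7), applied to the single vector $z_i$, gives $\|a_i\|>\varepsilon$ or $b_i>\varepsilon$. In the first case $\alpha_k\ge\varepsilon/2$. In the second case $b_i^k>0$, and (10) yields $0<|p_i^k|x_1^k<\alpha_k|x_2^k|$. In both cases $\alpha_k>0$, and by (9)

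$$0<\frac{p_j^k}{q_j^k}<\frac{|p_i^k|}{\alpha_k}\le\max\Big\{\frac{2\varepsilon_k}{\varepsilon},\frac{|x_2^k|}{x_1^k}\Big\}\to0.$$

As $p_j^k\ge\varepsilon/2$, we conclude that

$$\|a_{j_k}\|\to\infty,\qquad a_{j_k}/\|a_{j_k}\|\to(0,1). \tag{11}$$

*Step 2: construction of the path.* Put $\hat z^k:=(0,-\alpha_k,b_{i_k}^k)$, so that $\|\hat z^k-z_{i_k}\|\le2\varepsilon_k$. By (10), the inequality with coefficient vector $\hat z^k$ holds at every $x$ with $x_2\le x_2^k$.

Pass to a subsequence, numbered from $k=1$, along which the indices $i_k$ are either all equal or pairwise distinct. Let $\pi(k)$ be obtained from $\pi$ by replacing $z_{i_k}$ with $\hat z^k$. If the indices are equal, interpolate linearly on $[k,k+1]$. If they are distinct, move $z_{i_{k+1}}$ linearly to $\hat z^{k+1}$ during the first half of this interval, and move $\hat z^k$ linearly back to $z_{i_k}$ during the second half.

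The path $\pi(\tau)$ is continuous, converges to $\pi$, and satisfies $a_t(\tau)'u\ge0$. For each $\tau\in[k,k+1]$, there is an index $t^*$ such that $z_{t^*}(\tau)$ lies on the segment $[\hat z^k,\hat z^{k+1}]$.

Let $y^k\in D$ be a point with least second coordinate among $x^1,\dots,x^{k+1}$. For $\tau=k+\theta$, with $\theta\in[0,1]$, define $x(\tau):=(1-\theta)y^k+\theta y^{k+1}$ and

$$\gamma_t(\tau):=(1-\theta)\big[b_t(\tau)-a_t(\tau)'y^k\big]_++\theta\big[b_t(\tau)-a_t(\tau)'y^{k+1}\big]_+.$$

These maps are continuous, with values in $\mathbb{R}^2$ and $\ell_\infty(T)$, and they satisfy (a) in Lemma 2.

Both $y^k$ and $y^{k+1}$ satisfy the constraint of $\pi(\tau)$ with index $t^*$. Hence $(a_{t^*}(\tau),\gamma_{t^*}(\tau))$ is a negative multiple of $(0,1,0)$. By (11) and the boundedness of $\gamma(\tau)$, the vector $(0,1,0)$ is a recession direction of the closed convex set in (b). This set therefore contains the origin, and Lemma 2 completes the proof. ■

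## 5 Examples and counterexamples

By Theorem 3, a totally ill-posed problem which is not accessible must have at least three variables and unbounded coefficients on both sides. The first example shows that three variables suffice.

**Example 1** Let $\pi$ be problem (2), and give the index $*$ to the constraint $-x_3\ge0$. Dividing the $k$-th constraint by $4^k$ and letting $k\to\infty$ through even values, we get $x_3\ge1$. So $\pi$ is inconsistent.

For odd $k$, let $\pi_k$ be obtained by replacing the constraint $*$ with

$$-\tfrac98\,4^{-k}x_1-2^{-k}x_2-x_3\ge0.$$

The point $x=(8\cdot4^k,-16\cdot2^k,7)$ satisfies this constraint with equality. It satisfies the other ones because

$$4^{-j}x_1+2^{-j}x_2+x_3=8(2^{k-j}-1)^2-1,$$

which is $-1$ for $j=k$ and at least $1$ for $j\ne k$.

If $d\in O^+(F_k)$, the affine function $(\xi,\zeta)\mapsto\zeta d_1+\xi d_2+d_3$ is non-negative at $(1,1)$, at $(2^{-k},4^{-k})$ and, by a limit, at $(0,0)$. It is non-positive at $(2^{-k},\frac98 4^{-k})$, which is interior to the triangle with these vertices. Hence $d=0_3$, the set $F_k$ is compact, and $\pi_k$ is solvable. Since $\pi_k\to\pi$, we have $\pi\in\Pi_{tot}$.

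We now prove that, for some $\varepsilon_0>0$, no connected subset of

$$\mathcal N:=\{\pi_1\in\Pi_b\mid\delta(\pi_1,\pi)<\varepsilon_0\}$$

has $\pi$ in its closure. In particular, $\pi$ is not accessible.

A vector $d\in M^o$ satisfies $d_3=0$, $d_2\ge0$ and $d_1+d_2\ge0$. If also $c'd\ge0$, then $d=0_3$. Thus $0_3\in int(Z^+)$. By Proposition 1(iv), for small $\varepsilon_0$ every $\pi_1\in\mathcal N$ has $0_3\in A_1$.

Dividing each constraint of $\pi_1$ by its coefficient of $x_3$, we write the system as

$$\zeta_*x_1+\xi_*x_2+x_3\le\beta_*,\qquad\zeta_kx_1+\xi_kx_2+x_3\ge\beta_k\quad(k\ge0).$$

Uniformly in $k$ and $\pi_1$,

$$\xi_k=2^{-k}(1+O(\varepsilon_0)),\quad\zeta_k=4^{-k}(1+O(\varepsilon_0)),\quad\beta_k=(-1)^k+O(\varepsilon_0),\quad\beta_*=O(\varepsilon_0).$$

Put $p_k:=(\xi_k,\zeta_k)$ and $p_*:=(\xi_*,\zeta_*)$. The segment $[p_{k+1},p_k]$ has slope $\frac32\,2^{-k}(1+O(\varepsilon_0))$. Fix $\varepsilon_0$ so small that:

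- both $\xi_k$ and these slopes decrease strictly with $k$, and $\xi_k\ge2^{-k-1}$;
- $\beta_*<1/2<\beta_k$ for all even $k$.

Then the origin and the points $p_k$ lie on the graph of a convex function on $[0,\xi_0]$.

The condition $0_3\in A_1$ gives $p_*\in conv\{p_k,\ k\ge0\}$. So $\xi_*>0$, and $p_*$ lies between that graph and the chord $[0_2,p_0]$. Suppose that $\xi_*=\xi_k$ for some even $k$. Then $p_*\in conv\{0_2,p_k,p_0\}$. For $x\in F_1$, the function $(\xi,\zeta)\mapsto\zeta x_1+\xi x_2+x_3$ is at least $1/2$ at every $p_j$ with $j$ even, and hence at $0_2$. So it is at least $1/2$ at $p_*$, contradicting the constraint $*$.

Therefore, for each even $k$, the continuous function $\xi_*-\xi_k$ has no zero on $\mathcal N$. Given a non-empty connected set $\mathcal S\subset\mathcal N$, choose an even $k$ such that $\xi_*>\xi_k$ at one of its members. Then $\xi_*>\xi_k\ge2^{-k-1}$ on all of $\mathcal S$. Since $\xi_*=0$ at $\pi$, we conclude that $\pi\notin cl(\mathcal S)$.

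In the remaining examples $T$ is infinite, and we use the coordinates in the proof of Theorem 1. The nominal problem $\pi$ is any member of $\mathcal V$ with $\xi=0_m$, $\eta=0$, $\lambda=1$ and $\beta=2$. It is totally ill-posed whenever $0_m\in cl(U)$.

**Example 2** Let $n\ge3$ and

$$U:=\{\xi\in B\setminus\{0_m\}\mid\sin(1/\|\xi\|)>0\}.$$

Then $0_m\in cl(U)$, but no connected subset of $U$ has $0_m$ in its closure. By Theorem 1, $\pi$ belongs to $cl(bd(\Pi_c)\cap\Pi_c)$ and to $\Pi_{tot}$. However, no continuous path in $\Pi_b$, and none in $bd(\Pi_c)\cap\Pi_c$, converges to $\pi$.

**Corollary 2** *Every totally ill-posed problem in $\Pi$ is accessible if and only if $T$ is finite or $n\le2$.*

**Proof.** Combine Theorem 3(ii) and (iv) with Example 2. ■

Under (S1) or (S2), the proofs in [5] produce problems of $bd(\Pi_c)\cap\Pi_c$ at distance $O(\varepsilon)$ with feasible points of norm $O(1/\varepsilon)$. The next example shows that no estimate of this type holds in general, even for accessible problems.

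**Example 3** Let $n\ge3$, and let $h:\,]0,1]\to\,]0,+\infty[$ be any continuous non-increasing function. Take $U:=B\setminus\{0_m\}$ and, by Proposition 2, choose $\varphi$ with

$$\varphi(\xi)^2\le\frac1{2h(\|\xi\|/2)}\quad\text{on }U.$$

The problem $\pi$ is accessible: keep $\eta=0$ and $\omega$ fixed, and let $\xi\to0_m$ along a radius.

Let $\varepsilon$ be small, and let $\pi_1$ be a problem of $\Pi_b$ or of $bd(\Pi_c)\cap\Pi_c$ with $\delta(\pi_1,\pi)\le\varepsilon$. Its coordinates satisfy $0<\|\xi\|\le2\varepsilon$, $\beta\ge3/2$ and, by Theorem 1 and (6),

$$0<\zeta-\|\xi\|^2\le\varphi(\xi)^2. \tag{12}$$

By (3) with $\tilde\beta=1$, every $x=(y,r,s)\in F_1$ satisfies

$$\|x\|\ge r\ge\frac{\beta-1}{\varphi(\xi)^2}\ge h(\varepsilon).$$

So these feasible sets can be forced to escape to infinity at any prescribed rate.

Suppose in addition that $h(\varepsilon)\ge e^{1/\varepsilon}$, and consider a real-analytic curve in $\mathcal V$ which passes through $\pi$ at $\theta=0$. Along it, $\zeta-\|\xi\|^2$ is analytic and $\|\xi\|=O(|\theta|)$. A non-zero analytic function vanishes to finite order, whereas $\varphi(\xi)^2\le e^{-2/\|\xi\|}$ on $U$. Hence (12) fails for all small $\theta$. Thus, although $\pi$ is accessible, no real-analytic curve through it contains a bounded problem for small values of the parameter.
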